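# Imitating Model Predictive Control at a Saturated Setpoint: The Optimal Exponent for the Number of Affine Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Mhammedi, Mania, Hong and Jadbabaie learn a constrained linear model predictive controller in finitely many stages and then hand control to the linear quadratic regulator. Their argument needs the setpoint to lie strictly inside the constraints. We study what happens when it lies on the input bounds. We consider stable linear systems with $d$ states, nonnegative inputs, no state constraints, and positive definite state and input weights.

We first give an example with three states and one input whose optimal input turns on and off aperiodically, for almost every initial state in an open cone. From these states no linear controller can ever take over without loss.

We then show that the worst-case exponent for the number of affine pieces needed to reach excess cost $\varepsilon$ is exactly $(d-2)/2$. For $d\ge2$, every system in the class has a stabilizing controller with $\widetilde O(\varepsilon^{-(d-2)/2})$ pieces that reaches this cost from the unit ball. For $d\ge3$ and any smaller exponent, there is a fixed system, with sufficiently many inputs, on which that exponent fails even on average over a box of initial states. The lower bound limits explicit controllers and ReLU networks of fixed depth, but not networks of growing depth.

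## 1 Introduction

Model predictive control (MPC) handles constraints by solving an optimization problem at every time step. When this is too slow, the solver is replaced by a stored map from states to inputs, which is either computed exactly or learned from demonstrations. For linear systems with quadratic costs, both approaches benefit from a finiteness property. If the setpoint is interior to the constraints, optimal trajectories follow the linear quadratic regulator (LQR) after finitely many steps [16, 14], so the optimal law is given by a finite, piecewise affine solution [2].

Ahn et al. [1] build their Forward-Switch algorithm on this property. They learn one policy per time step from a class assumed to contain the expert, and they stop once LQR can take over. The number of stages is then independent of the length of the task. Their bound on the switching time requires the invariant set of LQR to be a neighborhood of the origin. It is natural to ask whether this requirement can be removed, because many plants operate with an actuator at a limit, such as a valve that is closed at steady state.

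Saturated setpoints were studied by Rao and Rawlings [13] and by Pannocchia, Wright and Rawlings [12], who bracket the infinite-horizon cost between finite-horizon problems. Daafouz et al. [6] analyze conewise linear closed loops that switch finitely often. Berger [4] constructs value functions that are nondifferentiable on dense sets, for switched linear systems. General approximations of MPC use interpolation [3] or ReLU networks [9]. For a Lipschitz law, interpolation on a grid reaches error $\eta$ with $O(\eta^{-d})$ pieces, and homogeneity lowers this to $O(\eta^{-(d-1)})$. We know of no earlier improvement of this rate at a saturated setpoint, and no earlier lower bound polynomial in $1/\eta$ for a fixed such problem.

For stable systems with nonnegative inputs and positive definite weights, our contributions are as follows:

- We give an explicit system with three states and one input on which the switch to LQR, or to any other linear law, never becomes optimal for almost every initial state in an open cone (Theorem 4.1).

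- For every $d\ge3$ and $\gamma>0$, we construct one system on which average imitation error $\eta$ requires $\Omega(\eta^{-(d-2)/(1+\gamma)})$ pieces. Average excess cost $\varepsilon$ requires $\Omega(\varepsilon^{-(d-2)/(2+2\gamma)})$ pieces. The number of inputs depends on $d$ and $\gamma$, but not on the accuracy (Theorem 4.2).

- We prove that $\widetilde O(\eta^{-(d-2)})$ and $\widetilde O(\varepsilon^{-(d-2)/2})$ pieces, respectively, suffice on bounded sets for every system with $d\ge2$. Both exponents are therefore optimal, and planar systems need only polylogarithmically many pieces (Theorem 4.4).

Two ideas come from other areas. Strongly discounted convex programs can have chaotic optimal paths, as shown in growth theory by Boldrin and Montrucchio [5] and by Nishimura and Yano [11]. Our problem is undiscounted, and the decay of the state supplies the discount. Our upper bound counts the regions of a randomly perturbed quadratic program, in the spirit of smoothed analysis [15] and its application to the Lasso path [10].

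Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, but not on the accuracy or the number of pieces.

## 2 Imitation with Piecewise Affine Controllers

In this section, we define our measure of controller size and give a general condition under which an expert is hard to imitate. Later sections verify the condition for MPC.

**Definition 2.1 (Pieces).** A map has at most $n$ *pieces* on a convex set if that set is a union of $n$ convex sets with disjoint interiors, on each of which the map is affine. Continuity is not required.

**Model Classes:** An explicit MPC table with $n$ regions has $n$ pieces. So does a rule that stores $n$ demonstrations, each with a feedback gain, and uses the nearest one. A ReLU network with $L$ hidden layers of width $N_{\sf w}$ has at most $(N_{\sf w}+1)^{kL}$ pieces on any $k$-dimensional affine subspace, since each layer cuts each piece by $N_{\sf w}$ hyperplanes. This way of counting is standard; see, e.g., [17].

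The following property says that a function is far from affine at every location and every scale.

**Definition 2.2 (Roughness).** Let $\gamma\ge0$. A Lipschitz function on a compact interval is *$\gamma$-rough* if there is $c>0$ such that, over every subinterval $I$, its graph contains the vertices of a triangle of area at least $c|I|^{2+\gamma}$.

Roughness is preserved by any invertible affine map of the plane that sends the graph to another graph with a bi-Lipschitz change of abscissa. We use areas because the optimality conditions of a control problem transform them in a simple way.

**Theorem 2.3.** Let $\pi^\star$ map a box $\mathcal B\subset\mathbb R^k$ to $\mathbb R^m$. Suppose that for each $j\le k$, some linear functional of $\pi^\star(y)$ is a $\gamma$-rough function of $y_j$ alone. Then every $\hat\pi$ with at most $n$ pieces on $\mathcal B$ satisfies
$$\int_{\mathcal B}\|\hat\pi(y)-\pi^\star(y)\|\,dy\ \ge\ c\,n^{-(1+2\gamma)/k}.$$
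The constant depends only on $\mathcal B$, $\gamma$, the functionals, and the Lipschitz and roughness constants.

The proof is in Appendix B.1.

## 3 Background on Linear Systems with One-Sided Inputs

In this section, we fix the control problem and collect the standard facts that we need. The dynamics are $x_{t+1}=Ax_t+Bu_t$, the stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$, and the total cost from $x_0=x$ is $J(x,\mathbf u)=\sum_{t\ge0}\ell(x_t,u_t)$.

**Assumption 3.1.** The spectral radius of $A$ is less than one, $Q\succ0$ and $R\succ0$. The constraint sets are $\mathcal X=\mathbb R^d$ and $\mathcal U=[0,\infty)^m$.

We write $V(x)$ for the optimal cost, $\mathbf u^\star(x)$ for the optimal input sequence, and $\pi^\star(x)$ for its first element. The law $\pi^\star$ is our expert. Additional constraints that hold in a neighborhood of the origin, such as upper bounds on the inputs, do not change $\pi^\star$ near the origin.

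**Optimality Conditions:** Finite cost requires $\mathbf u\in\ell_2$, and then
$$J(x,\mathbf u)=\langle\mathbf u,H\mathbf u\rangle+2\langle\mathbf u,Fx\rangle+x^\top P_0x.$$
Here $H$ and $F$ are bounded, $H\succeq\lambda_{\min}(R)I$, and $x^\top P_0x$ is the cost of the zero input. In terms of the costates $p_t=\sum_{j\ge0}(A^\top)^jQx_{t+j}$,
$$(H\mathbf u+Fx)_t=Ru_t+B^\top p_{t+1},\qquad p_t=Qx_t+A^\top p_{t+1}.\tag{3.1}$$

We also need restricted and perturbed problems. An *index* is a pair consisting of a time and an input coordinate. For a set $S$ of indices and $\xi\in\ell_2$, let $\mathbf u^S(x,\xi)$ minimize $J(x,\mathbf u)+2\langle\xi,\mathbf u\rangle$ over nonnegative sequences supported in $S$. Put $\mathbf w^S=H\mathbf u^S+Fx+\xi$. The minimizer is characterized by
$$u_i\ge0,\qquad w_i\ge0,\qquad u_iw_i=0\qquad(i\in S).\tag{3.2}$$
Both $\mathbf u^S$ and $\mathbf w^S$ are positively homogeneous in $(x,\xi)$. By strong convexity they are Lipschitz, with a constant independent of $S$. They are piecewise affine when $S$ is finite.

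We write $\mathbf w^\star=H\mathbf u^\star+Fx$. By (3.2), every feasible $\mathbf u$ satisfies
$$J(x,\mathbf u)-V(x)\ge\lambda_{\min}(R)\,\|\mathbf u-\mathbf u^\star(x)\|^2.\tag{3.3}$$

**Stability and MPC:** Since $x^\top Qx\le V(x)\le x^\top P_0x$, there is $\rho\in(0,1)$ with
$$\ell(x,u)\ge(1-\rho)V(x).\tag{3.4}$$
Hence $V(x_t)\le\rho^tV(x_0)$ along optimal trajectories.

Let $S_N$ be the set of indices with time less than $N$. Then $\mathbf u^{S_N}(x,0)$ is the plan of MPC with horizon $N$ and terminal cost $x^\top P_0x$. Truncating $\mathbf u^\star$ at time $N$ raises its cost by at most $C\rho^N\|x\|^2$, so (3.3) gives
$$\|\mathbf u^{S_N}(x,0)-\mathbf u^\star(x)\|\le C\rho^{N/2}\|x\|.\tag{3.5}$$
On bounded sets, imitating $\pi^\star$ to accuracy $\eta$ is thus equivalent, up to a constant factor in the accuracy, to imitating this MPC at any horizon $N\ge C\log(1/\eta)$.

## 4 Imitation of MPC at a Saturated Setpoint

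In this section, we show that the switch to LQR can fail, and we determine how large a piecewise affine controller must be.

### 4.1 An Expert That Never Switches

Consider the state $x=(y,z,s)$, a scalar input $u\ge0$, the weights $Q=I$ and $R=1$, and the dynamics
$$y^+=\tfrac1{100}\left(3u-\tfrac32y-z\right),\qquad z^+=\tfrac1{100}z,\qquad s^+=u-2y.\tag{4.1}$$

**Theorem 4.1.** The system (4.1) has the following properties.

(a) Let $z_0>0$. For all but countably many ratios $y_0/z_0\in[-\frac32,\frac32]$, the set $\{t:u_t^\star=0\}$ is not eventually periodic. From these states, every feasible controller that eventually applies a fixed linear feedback is strictly suboptimal.

(b) Let $x_0$ be uniform on $[1,\frac32]\times[1,2]\times[0,1]$. Every $\hat\pi$ with at most $n$ pieces on this box has $\mathbb E\|\hat\pi(x_0)-\pi^\star(x_0)\|\ge c\,n^{-C}$.

The proof is in Appendix B.2. The ratio $\bar y=y/z$ follows a small perturbation of the tent map $\bar y\mapsto\frac32|\bar y|-1$. Every interval of initial ratios is eventually stretched across the point where the input turns on. That future kink leaves a trace in the present input.

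### 4.2 A Lower Bound on the Number of Pieces

With more inputs, the tent can be replaced by a sawtooth with many teeth. The traces of future kinks are then almost as large as the Lipschitz continuity of $\pi^\star$ allows.

**Theorem 4.2 (Lower Bound).** For every $d\ge3$ and $\gamma>0$, there are a system with $d$ states satisfying Assumption 3.1, a full-dimensional box $\mathcal B$, and $c>0$ such that the following hold for $x_0$ uniform on $\mathcal B$ and all $n\ge1$.

(a) Every $\hat\pi$ with at most $n$ pieces on $\mathcal B$ satisfies
$$\mathbb E\|\hat\pi(x_0)-\pi^\star(x_0)\|\ge c\,n^{-(1+\gamma)/(d-2)}.$$

(b) Every feasible controller whose first input is given by such a map satisfies
$$\mathbb E\left[J(x_0,\mathbf u)-V(x_0)\right]\ge c\,n^{-(2+2\gamma)/(d-2)}.$$

The proof is in Appendix B.3. Part (b) allows arbitrary behavior after time zero. More stages, more demonstrations, or a different terminal controller therefore cannot remove this loss.

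**Remark (Networks of Fixed Depth).** The proof uses only the pieces on slices of dimension $d-2$. By the count in Section 2, a first-stage ReLU network with a fixed number $L$ of hidden layers needs width $\Omega(\varepsilon^{-1/(2L(1+\gamma))})$ for expected excess cost $\varepsilon$. Clipping the output counts as a layer.

The lower bound also has a consequence for interior setpoints, the regime of [1].

**Corollary 4.3.** For the system of Theorem 4.2, replace $\mathcal U$ by $[-\eta,\infty)^m$, where $0<\eta<\frac12$. The optimal law then has at least $c\,\big(\eta\sqrt{\log(1/\eta)}\big)^{-(d-2)/(1+\gamma)}$ pieces on $\mathcal B$.

*Proof.* Let $\mathbf u^\eta$ be the new optimal sequence from $x\in\mathcal B$, and let $\mathbf b\ge0$ be its negative part. The argument for (3.4) still applies, so $\|b_t\|\le C\min(\eta,\rho^{t/2})$. Hence $\|\mathbf b\|\le C\eta\sqrt{\log(1/\eta)}$.

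The sequence $\mathbf u^\eta$ is also optimal over the smaller set $\{\mathbf u\ge-\mathbf b\}$. Thus $\mathbf u^\eta+\mathbf b$ solves the nonnegative problem with perturbation $\xi=-H\mathbf b$. Lipschitz continuity gives $\|\mathbf u^\eta-\mathbf u^\star\|\le C\|\mathbf b\|$, and Theorem 4.2(a) finishes the proof. ∎

### 4.3 Matching Performance Guarantees

We now show that no system in the class is harder, up to logarithms, than the limit of these examples.

**Theorem 4.4 (Upper Bound).** Suppose Assumption 3.1 holds and $d\ge2$.

(a) Fix $r>0$. For all sufficiently small $\eta$, there is a continuous $\hat\pi:\mathbb R^d\to\mathcal U$ that has at most $C\eta^{-(d-2)}\log^{2d}(1/\eta)$ pieces on the ball $\|x\|\le r$ and satisfies $\|\hat\pi-\pi^\star\|\le C\eta$ there. The constants may depend on $r$.

(b) For all sufficiently small $\varepsilon$, there is such a map with at most $C\varepsilon^{-(d-2)/2}\log^{3d}(1/\varepsilon)$ pieces and the following property. Apply it for $O(\log(1/\varepsilon))$ steps and then apply $u=0$. From every $\|x_0\|\le1$, the state converges to zero and the cost is at most $V(x_0)+\varepsilon$.

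The proof is in Appendix B.4. In the main case, $\hat\pi$ is MPC with a small linear perturbation of its objective, drawn at random once and then fixed. Homogeneity saves one dimension relative to a grid. A second dimension is saved because optimal trajectories can be run backward. Each vertex of the explicit solution can then be moved injectively to the first time at which it is degenerate, and there it lies close to one of boundedly many hyperplanes.

**Remark (Cross Terms).** The second saving depends on the form of the stage cost. In our lower bound, one state serves only to charge a cost that couples the state and the input. If such cross terms are allowed in $\ell$, that state can be deleted, and Theorem 4.2 holds with $d-1$ in place of $d-2$.

## 5 Conclusion

The finiteness behind Forward-Switch does not extend to setpoints on an input bound. For stable systems with nonnegative inputs and positive definite weights, it is replaced by an approximation rate whose worst-case exponent in the excess cost is $(d-2)/2$.

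Several questions remain. Our examples approach this exponent by using more inputs, and we do not know the best exponent for a single input. The examples also have a stable uncontrollable mode, and we have not proved the lower bound for controllable systems. Finally, the upper bound uses open-loop stability and the absence of state constraints, and the exponent may change without them.

## A A Scalar Discounted Problem

Both lower bounds reduce to the problem
$$W(y_0)=\min_{u_t\ge0}\ \sum_{t\ge0}\Lambda^{2t}\Big[\tfrac14y_t^2+\tfrac14(\theta^\top u_t-2y_t)^2+\tfrac12u_t^\top R_0u_t-\zeta_0\mathbf 1^\top u_t\Big],\tag{A.1}$$
where $y_{t+1}=\kappa(\mathbf 1^\top u_t-\alpha y_t)+\beta$ and $\Lambda=\mu/\kappa$. In the variables $\Lambda^tu_t$, this is a strongly convex quadratic problem on $\ell_2$.

We use two instances. The last three columns of the table are quantities used in the analysis.

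| Instance | $\theta$ | $R_0$ | $\alpha$ | $\beta$ | $\zeta_0$ | $\kappa$ | $\mu$ | $\mathcal I$ | $b_0$ | $\Gamma$ |
|---|---|---|---|---|---|---|---|---|---|---|
| I | $1$ | $\frac12$ | $\frac12$ | $-1$ | $0$ | $3$ | $\frac3{100}$ | $[-\frac32,\frac32]$ | $\frac12$ | $1$ |
| II | $(j/M)_{j=M}^{4M}$ | $rr^\top+\delta I$ | $0$ | $\frac{11}4-\kappa$ | $1$ | $\frac M{100}$ | $\frac1{540}$ | $[2,3]$ | $\frac15$ | $18$ |

In Instance II, $r_j=\sqrt{1+\theta_j^2/2}$, the integer $M$ is large, and $\delta>0$ is small in terms of $M$. Both instances have $\kappa\ge3$, $|\beta|\le\kappa$ and $\mu\le1/(30\Gamma)$.

### A.1 The One-Step Problem

Put $G=R_0+\frac12\theta\theta^\top$ and
$$U(y,\zeta)=\arg\min_{u\ge0}\ \tfrac12u^\top Gu-u^\top(y\theta+\zeta\mathbf 1).$$
This map is continuous. The set on which it has a given support $S$ is a convex cone, and there
$$\theta^\top U=a_Sy+b_S\zeta,\qquad\mathbf 1^\top U=b_Sy+c_S\zeta,$$
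with $a_S=\theta_S^\top G_{SS}^{-1}\theta_S$, $b_S=\theta_S^\top G_{SS}^{-1}\mathbf 1$ and $c_S=\mathbf 1^\top G_{SS}^{-1}\mathbf 1$.

These cones divide the rectangle $\mathcal R=\mathcal I\times[\zeta_0-\frac14,\zeta_0+\frac14]$. We call the closures of the two-dimensional parts *sectors*.

**Lemma A.1.** In both instances, the following hold.

(i) The lines separating the sectors have $|d\zeta/dy|\ge\frac14$, and no two meet in $\mathcal R$.

(ii) On each sector, $b_0\le|b_S-\alpha|\le\Gamma$ and $0\le c_S\le\Gamma$.

(iii) The values of $a_S$ on adjacent sectors differ by at least $\frac12$.

(iv) The map $f_0(y)=\kappa(\mathbf 1^\top U(y,\zeta_0)-\alpha y)+\beta$ sends $\mathcal I$ into $[-1,\frac54]$ in Instance I, and into $[2.65,2.85]$ in Instance II.

*Proof.* In Instance I, $U=\max(y+\zeta,0)$. The triple $(a_S,b_S,c_S)$ is $(0,0,0)$ or $(1,1,1)$, and $f_0(y)=\frac32|y|-1$. All four claims follow.

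Consider Instance II. The separating lines pass through the origin, and $\zeta/y\ge\frac14$ on $\mathcal R$. This gives (i).

We next identify the supports. Let $u=U(y,\zeta)$ with $(y,\zeta)\in\mathcal R$. The entries of $G$ lie in $[1,18]$, and those of $y\theta+\zeta\mathbf 1$ lie in $[2.75,14]$. Thus $u\ne0$, and the identity $u^\top Gu=u^\top(y\theta+\zeta\mathbf 1)$ gives $\frac17\le\mathbf 1^\top u\le14$.

The multiplier of the constraint $u_j\ge0$ is $\phi(\theta_j)+\delta u_j$, where
$$\phi(\vartheta)=(r^\top u)\sqrt{1+\vartheta^2/2}+\vartheta\left(\tfrac12\theta^\top u-y\right)-\zeta.$$
On $[1,4]$ we have $\phi''\ge1/378$. The multiplier vanishes exactly when $\phi(\theta_j)\le0$, and in that case $\phi(\theta_j)\ge-14\delta$. By convexity, these indices are consecutive. Three of them would give a second difference at most $28\delta$ and at least $M^{-2}/378$, which is impossible for small $\delta$. So at most two multipliers vanish.

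Every support is therefore a singleton or a consecutive pair. On the common boundary of sectors with supports $S\ne S'$, all multipliers in $S\cup S'$ vanish. Also $S\cap S'\ne\emptyset$, because $u\ne0$. Hence one support is a singleton and the other is a pair.

For a singleton,
$$(a_S,b_S,c_S)=\frac{(\theta_j^2,\ \theta_j,\ 1)}{1+\theta_j^2+\delta}.$$
For a pair $S=\{j,j+1\}$, first take $\delta=0$. The vectors $r_S$ and $\theta_S/\sqrt2$ are linearly independent, and they are orthonormal for the inner product given by $G_{SS}^{-1}$. Writing $\mathbf 1=q_1r_S+q_2\theta_S$, we get
$$(a_S,b_S,c_S)=(2,\ 2q_2,\ q_1^2+2q_2^2).$$
The pair $(q_1,q_2)$ describes a secant of the hyperbola $r^2-\theta^2/2=1$. As $M\to\infty$ it approaches the tangent coefficients $(r_j,-\theta_j/2)$, uniformly in $j$. The triple thus approaches $(2,-\theta_j,1+\theta_j^2)$. Taking $M$ large and then $\delta$ small proves (ii) and (iii).

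Finally, strict Cauchy–Schwarz gives $r_ir_j>1+\theta_i\theta_j/2$ for $i\ne j$. For small $\delta$, the optimality conditions then show that $U(\theta_j,1)$ is supported on $\{j\}$, with value $(1+\theta_j^2)/(1+\theta_j^2+\delta)$. Every $y\in\mathcal I$ is within $1/(2M)$ of some $\theta_j\in\mathcal I$. By (ii),
$$|\mathbf 1^\top U(y,1)-1|\le9/M+\delta\le10/M,$$
which is (iv). ∎

### A.2 Roughness of the Marginal Value

**Lemma A.2.** The function $W(y)-\frac14y^2$ is convex and differentiable. The derivative $g=W'$ is $3$-Lipschitz, and $|g|\le11$ on $[-3,3]$.

*Proof.* Convexity follows by partial minimization. For fixed inputs, the objective in (A.1) is quadratic in $y_0$ with second derivative $\frac52/(1-\alpha^2\mu^2)\le3$. So $W(y)-\frac32y^2$ is concave. Together with convexity, this gives differentiability and the Lipschitz bound.

The zero input gives $W(0)\le0.01$, since $|\beta|\Lambda\le\mu\le\frac1{30}$. Each bracket in (A.1) is at least $-\frac12$; in Instance II this uses $u^\top R_0u\ge(\mathbf 1^\top u)^2$ for $u\ge0$. Hence $W\ge-0.51$. The inequality $g(0)^2/6\le W(0)-\inf W$ now gives $|g(0)|\le2$. ∎

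Let $u(y)$ and $f(y)$ be the optimal first input and the resulting next state in (A.1).

**Proposition A.3.** In both instances, the following hold.

(a) For $y\in\mathcal I$, we have $|f(y)-f_0(y)|\le0.02$, and so $f(y)\in\mathcal I$. With $\zeta(y)=\zeta_0-\kappa\Lambda^2g(f(y))$, the point $(y,\zeta(y))$ lies in $\mathcal R$, and
$$u(y)=U(y,\zeta(y)),\qquad g(y)=\tfrac52y-\theta^\top u(y)+\alpha(\zeta(y)-\zeta_0).\tag{A.2}$$

(b) The curve $(y,\zeta(y))$ meets each separating line at most once. These meeting points divide $\mathcal I$ into finitely many closed intervals, and on each of them $|f(y)-f(y')|\ge0.99\,\kappa b_0|y-y'|$.

(c) If $\gamma\ge0$ and $\Lambda^2(0.7\kappa b_0)^{2+\gamma}\ge1$, then $g$ is $\gamma$-rough on $\mathcal I$.

*Proof.* (a) Fix $y\in\mathcal I$. For a trial value $v\in\mathcal I$ of the next state, set $\zeta=\zeta_0-\kappa\Lambda^2g(v)$. Then $|\zeta-\zeta_0|\le11\mu^2/\kappa<\frac14$. By Lemma A.1(ii), the number $\kappa(\mathbf 1^\top U(y,\zeta)-\alpha y)+\beta$ is within $11\Gamma\mu^2<0.02$ of $f_0(y)$.

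This defines a continuous map of $v$ from $\mathcal I$ into itself, which has a fixed point. At the fixed point, $U(y,\zeta)$ satisfies the first-order conditions of the strictly convex Bellman minimization. It is therefore $u(y)$. The formula for $g$ is the envelope identity.

(b) Take two points of $\mathcal I$ and let $\Delta$ denote differences between them. Write $g^+=g\circ f$. By Lemma A.2, $\Delta g^+=\sigma\Delta f$ for some $\sigma\in[0,3]$.

Moving inside $\mathcal R$ gives $\Delta(\mathbf 1^\top u)=\bar b\,\Delta y+\bar c\,\Delta\zeta$, where $\bar b$ and $\bar c$ are averages of the numbers $b_S$ and $c_S$. Since $\Delta\zeta=-\kappa\Lambda^2\Delta g^+$,
$$\Delta f+\bar c\mu^2\Delta g^+=\kappa(\bar b-\alpha)\Delta y.\tag{A.3}$$
It follows that $|\Delta f|\le\kappa\Gamma|\Delta y|$ and $|\Delta\zeta|\le3\Gamma\mu^2|\Delta y|<\frac14|\Delta y|$. By Lemma A.1(i), the curve meets each separating line at most once, and it crosses the line at any such point interior to $\mathcal I$. Call these points *breakpoints*.

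Between consecutive breakpoints, (A.3) holds with $\bar b=b_S$ and $\bar c=c_S$. Hence $|\Delta f|\ge\kappa b_0|\Delta y|/(1+3\Gamma\mu^2)$, which proves (b).

(c) On one of these intervals, (A.2) and (A.3) give
$$\Delta y=\frac{\Delta f+c_S\mu^2\Delta g^+}{\kappa(b_S-\alpha)},\qquad\Delta g=\left(\tfrac52-a_S\right)\Delta y+(b_S-\alpha)\kappa\Lambda^2\Delta g^+.\tag{A.4}$$
We draw two conclusions. First, the linear map $(\Delta f,\Delta g^+)\mapsto(\Delta y,\Delta g)$ has determinant $\Lambda^2$. Pulling back a triangle on the graph of $g$ through one branch of $f$ thus multiplies its area by exactly $\Lambda^2$.

Second, the chord slopes are
$$\frac{\Delta g}{\Delta y}=\frac52-a_S+\frac{\mu^2(b_S-\alpha)^2\sigma}{1+c_S\mu^2\sigma},$$
and the last term lies in $[0,\frac1{300}]$. By Lemma A.1(iii), chord slopes on adjacent intervals differ by at least $\frac14$.

Now let $I_0\subseteq\mathcal I$ be a nondegenerate interval. Given $I_t$, let $I_t'$ be the concentric closed interval of three quarters its length. Stop if $I_t'$ has a breakpoint in its interior. Otherwise set $I_{t+1}=f(I_t')$, so that $|I_{t+1}|\ge0.7\kappa b_0|I_t|$. The hypothesis forces $0.7\kappa b_0>1$, so the process stops at some time $t$.

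Let $v$ be the breakpoint found. Let $l$ be the smaller of $|I_t|/8$ and the length of the shortest interval in (b), so that $l\ge c|I_t|$. The graph points over $v-l$, $v$ and $v+l$ span area at least $l^2/8$. Pulling them back $t$ times gives a triangle over $I_0$ of area at least
$$c\Lambda^{2t}|I_t|^2\ \ge\ c'\Lambda^{2t}|I_t|^{2+\gamma}\ \ge\ c'\left[\Lambda^2(0.7\kappa b_0)^{2+\gamma}\right]^t|I_0|^{2+\gamma}\ \ge\ c'|I_0|^{2+\gamma}.\qquad∎$$

## B Proofs of the Main Results

### B.1 Proof of Theorem 2.3

We begin in one dimension. Let $g$ be $\gamma$-rough and $L$-Lipschitz, let $I$ be a subinterval, and let $e$ be $g$ minus an affine function. We claim that
$$\frac1{|I|}\int_I|e|\ge c|I|^{1+2\gamma}.\tag{B.1}$$
Subtracting an affine function preserves the areas of triangles on the graph, so $\sup_I|e|\ge c|I|^{1+\gamma}$. If the affine function has absolute slope at most $2L$, then $e$ is $3L$-Lipschitz. It then stays above half of this bound on an interval of length $c'|I|^{1+\gamma}$, which gives (B.1). Otherwise $e$ is monotone with absolute slope at least $L$, and the average of $|e|$ is at least $L|I|/4$. This also gives (B.1).

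Let $\Omega$ be the closure of a piece of positive volume, and let $E(y)$ be the norm of the error of its affine map. In some coordinate $j$, the width of $\Omega$ is $w\ge|\Omega|^{1/k}$. Choose a segment $q(\tau)$, $0\le\tau\le1$, in $\Omega$ that realizes this width.

For each $y\in\Omega$, the segment $\frac12y+\frac12q(\tau)$ lies in $\Omega$, and its $j$th coordinate covers an interval of length $w/2$. Apply (B.1) along this segment and integrate over $y$:
$$c|\Omega|\,w^{1+2\gamma}\le\int_0^1\!\!\int_\Omega E\left(\tfrac12y+\tfrac12q(\tau)\right)dy\,d\tau\le2^k\int_\Omega E.$$
The total error is therefore at least $c\sum_\Omega|\Omega|^{1+(1+2\gamma)/k}$. There are at most $n$ terms and their volumes sum to $|\mathcal B|$, so Jensen's inequality finishes the proof. ∎

### B.2 Proof of Theorem 4.1

For $z_0>0$, divide $y_t$ and $u_t$ by $z_t=100^{-t}z_0$. Up to terms independent of the inputs, $J$ becomes $4z_0^2$ times the objective of Instance I. Hence $\pi^\star(y,z,s)=z\,u(y/z)$, and the ratio $y/z$ evolves by $f$.

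(a) There is one breakpoint, and $u>0$ exactly to its right. Suppose two ratios in $\mathcal I$ produce the same set $\{t:u_t^\star=0\}$. Their orbits then lie in a common interval of Proposition A.3(b) at every time. Their distance is multiplied by at least $1.48$ at each step and stays bounded, so the ratios are equal. There are countably many eventually periodic sets, which proves the first claim.

If $u_t=Kx_t$ from some time on, then the tail of $(u_t)$ is a real linear recurrence sequence. The Skolem–Mahler–Lech theorem [8] states that the zero set of such a sequence is eventually periodic. So the input sequence differs from $\mathbf u^\star$, and (3.3) shows that it is strictly suboptimal.

(b) On $[\frac12,\frac32]$ we have $u(y)=y+\zeta(y)$, so (A.2) gives $u(y)=4y-2g(y)$. Since $0.7\kappa b_0=1.05>1$, Proposition A.3(c) shows that $u$ is $\gamma$-rough there for some finite $\gamma$. Apply Theorem 2.3 with $k=1$ on the slices with fixed $(z,s)$, and integrate over these slices. ∎

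### B.3 Proof of Theorem 4.2

Let $k=d-2$. In Instance II,
$$\Lambda^2(0.7\kappa b_0)^{2+\gamma/2}=\mu^2(0.14)^{2+\gamma/2}\kappa^{\gamma/2},$$
and $\mu$ does not depend on $M$. By Proposition A.3(c), we can choose $M$ so large that $g$ is $(\gamma/2)$-rough on $[2,3]$.

Put $g_0(y)=g(y)-y/2$, which is nondecreasing by Lemma A.2. For $y\in[2,3]$, Proposition A.3(a) gives
$$g_0(y)=2y-\theta^\top u(y),\qquad f(y)\in(\tfrac52,3).\tag{B.2}$$

**The System:** We interleave $k$ copies of (A.1) in a delay line. Let $\lambda=\Lambda^{1/k}$. The state is $(y_1,\dots,y_k,z,s)$, and the nonnegative inputs are $u$ and $v_1,\dots,v_{k-1}$. The dynamics are
$$y_j^+=y_{j+1}+v_j\ \ (j<k),\qquad y_k^+=\Lambda(\kappa\mathbf 1^\top u+\beta z),\qquad z^+=\lambda z,\qquad s^+=\theta^\top u-2y_1.$$
The inputs $v_j$, which we call *pushes*, make the first input depend on all $k$ copies. The stage cost is
$$\tfrac12u^\top R_0u+\tfrac12\|v\|^2+\tfrac14s^2+\frac1{4k}\sum_{j=1}^k\left(y_j-\tfrac52\lambda^{j-1}z\right)^2+\nu_1zy_1+\nu_2\lambda^{k-1}zy_k+\nu_0z^2.$$
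We choose $\nu_1=-g_0(\frac52)$ and define $\nu_2$ by $\nu_1+\nu_2-\frac54=-1/(\kappa\Lambda^2)$. For large $\nu_0$ we have $Q\succ0$. The eigenvalues of $A$ are $0$ and $\lambda$, so Assumption 3.1 holds.

**Reduction to the Scalar Problem:** Take $z_0=1$. Call the value that reaches register $y_1$ at time $t$ *item $t$*. It occupies register $j$ at time $t-j+1$. Write $\lambda^t\bar y_j$ for its value there and $\lambda^t\bar v_j$ for the push it receives on entering, and write $u_t=\lambda^t\bar u$.

Up to an additive constant, the total cost is the sum over items of
$$\lambda^{2t}\Big[\tfrac12\bar u^\top R_0\bar u+\tfrac14(\theta^\top\bar u-2\bar y_1)^2+\tfrac12\sum_j\bar v_j^2+\frac1{4k}\sum_j\left(\bar y_j-\tfrac52\right)^2+\nu_1\bar y_1+\nu_2\bar y_k\Big],$$
where terms that would occur before time zero are omitted. Item $t$ creates item $t+k$, whose normalized initial value is $\kappa\mathbf 1^\top\bar u+\beta$.

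Suppose that items $t\ge k$ receive no pushes. The last three terms for such an item equal $\frac14\bar y^2-\bar y/(\kappa\Lambda^2)$ plus a constant. The linear part amounts to adding $-\mathbf 1^\top\bar u$ and a constant to the bracket of item $t-k$. As a function of its inputs $u$, each residue class of items modulo $k$ therefore has the objective (A.1), up to scaling and a constant.

When $\bar u=u(\bar y_1)$ and $\bar y_1\in[2,3]$, (B.2) shows that the derivative of the bracket with respect to $\bar v_j$ is $\bar v_j+\omega_j$, where
$$\omega_j=g_0(\bar y_1)-g_0(\tfrac52)+\frac1{2k}\sum_{i\le j}\left(\bar y_i-\tfrac52\right).\tag{B.3}$$
With the other inputs fixed, a push affects no other item.

**The Optimal Inputs:** We now build trajectories that satisfy (3.2). Item $0$ starts anywhere in $I_1=[2,3]$.

For $2\le j\le k$, item $j-1$ starts in register $j$. Choose its final value $\bar y_1\in[2,\frac52]$, and work backward by
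$$\bar v_i=-\omega_i,\qquad\bar y_{i+1}=\bar y_i+\omega_i\qquad(i=1,\dots,j-1).$$
By induction, $\bar y_i\le\frac52$ and $\omega_i\le0$. These pushes are thus nonnegative, and the derivatives with respect to them vanish.

Give all later items zero pushes, and use $\bar u=u(\bar y_1)$ for every item. The conditions (3.2) for the inputs $u$ hold by optimality in (A.1). Later items have values in $(\frac52,3)$ by (B.2), so (B.3) is positive for them. All conditions (3.2) hold, and the inputs decay geometrically. The trajectory is therefore optimal.

**Roughness of the First Input:** At time zero, $\theta^\top u=\frac52y_1-g(y_1)$. This is a $(\gamma/2)$-rough function of $y_1\in I_1$.

For $j\ge2$, each $\omega_i$ in the backward recursion is a nondecreasing Lipschitz function of $\bar y_1$. So $\bar y_1\mapsto\bar y_j$ is bi-Lipschitz. The map $(\bar y_1,g(\bar y_1))\mapsto(\bar y_j,\omega_{j-1})$ is a composition of shears and translations. Hence the push $v_{j-1}=-\lambda^{j-1}\omega_{j-1}$ at time zero is a $(\gamma/2)$-rough function of $y_j=\lambda^{j-1}\bar y_j$ alone, on some interval $I_j$.

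By homogeneity, and because $s$ does not affect the inputs, $\pi^\star(y,z,s)=z\,\pi^\star(y/z,1,0)$ for $z>0$. Choose a full-dimensional box $\mathcal B$ on which $z\in[1,2]$ and $y_j/z\in I_j$ for all $j$.

A map with $n$ pieces on $\mathcal B$ has at most $n$ pieces on almost every slice with fixed $(z,s)$. Theorem 2.3 applies on these slices with uniform constants, and integration gives (a). Part (b) follows from (a), (3.3) and Jensen's inequality. ∎

### B.4 Proof of Theorem 4.4

Let $w^\star(x)$ be the time-zero block of $\mathbf w^\star(x)$. We construct $\hat\pi$ with the stated number of pieces such that, for $\|x\|\le r$,
$$\|\hat\pi(x)-\pi^\star(x)\|\le C\eta,\qquad\text{and}\qquad\hat\pi_i(x)>0\ \Longrightarrow\ w_i^\star(x)\le C\eta.\tag{B.4}$$

**Case 1: $F$ Is Not Injective.** The maps $\mathbf u^\star$ and $\mathbf w^\star$ depend only on the projection of $x$ onto $(\ker F)^\perp$, which has dimension at most $d-1$. If this dimension is zero, take $\hat\pi=0$.

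Otherwise, triangulate the boundary of a cube centered at the origin of this subspace into $O(\eta^{-(d-2)})$ simplices of diameter at most $\eta$. Interpolate $\pi^\star$ linearly on the cones over these simplices. Homogeneity and Lipschitz continuity give the first part of (B.4). If $\hat\pi_i(x)>0$, then $\pi_i^\star>0$ at some vertex of the relevant simplex. There $w_i^\star=0$, which gives the second part.

**Case 2: $F$ Is Injective.** Since $(Fx)_t=B^\top P_0A^{t+1}x$, the matrix $A$ is invertible. Choose $N=\Theta(\log(1/\eta))$ with $\rho^{N/2}\le\eta$, and put $h=\eta/\sqrt{mN}$. Draw $\xi$ uniformly from $[-h,h]^{S_N}$, so that $\|\xi\|\le\eta$.

Let $\hat{\mathbf u}=\mathbf u^{S_N}(x,\xi)$ and $\hat{\mathbf w}=\mathbf w^{S_N}(x,\xi)$, and let $\hat\pi$ be the first input. By (3.5) and Lipschitz continuity, $\hat{\mathbf u}$ and $\hat{\mathbf w}$ are within $C\eta$ of $\mathbf u^\star$ and $\mathbf w^\star$. Together with (3.2), this gives (B.4) for every draw. It remains to bound the expected number of pieces.

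*Step 1: Every relevant region has a nearby vertex.* For $T\subseteq S_N$, let $\Omega_T$ be the set of states at which $\hat w_i=0$ for $i\in T$ and $\hat u_i=0$ for $i\notin T$. On it, $\hat{\mathbf u}$ and $\hat{\mathbf w}$ are affine. The set $\Omega_T$ is a polyhedron with one inequality for each index in $S_N$. That inequality is tight exactly when the index is *degenerate*, meaning $\hat u_i=\hat w_i=0$.

For large $N$, the rows of $F$ indexed by $S_N$ form a matrix whose smallest singular value is bounded below independently of $N$. The identity $Fx=\hat{\mathbf w}-H\hat{\mathbf u}-\xi$ therefore gives
$$\|x\|\le C(\Sigma(x)+\eta),\qquad\Sigma(x)=\sum_{i\in S_N}(\hat u_i+\hat w_i).$$
The function $\Sigma$ is affine on $\Omega_T$ and has compact sublevel sets, so it attains its minimum at a vertex. If $\Omega_T$ meets the ball of radius $r$, this minimum is at most $C\sqrt N$. Thus $\Omega_T$ contains a point of norm at most $C\sqrt N$ with at least $d$ degenerate indices.

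*Step 2: Degeneracy is an equation with a random right-hand side.* For $D\subseteq S_N$, define
$$\psi_D(x)=\left(H\mathbf u^{S_N\setminus D}(x,\xi)+Fx\right)_D.$$
This map is piecewise affine and does not depend on $\xi_D$. If all indices in $D$ are degenerate at $x$, then $\hat{\mathbf u}=\mathbf u^{S_N\setminus D}$, and so $\psi_D(x)=-\xi_D$.

When $|D|=d+1$, the image of $\psi_D$ is a null set. So almost surely no point has more than $d$ degenerate indices, and each point lies in at most $2^d$ regions. When $|D|=1$, the map $\psi_D$ can be constant on an open set at only finitely many values. So almost surely the regions have disjoint interiors.

The number of regions that meet the ball is then at most $2^d\sum_{|D|=d}Z_D$, where $Z_D$ counts the solutions of $\psi_D(x)=-\xi_D$ with $\|x\|\le C\sqrt N$.

*Step 3: Pass to the costate at the first degenerate time.* Fix $D$ with $|D|=d$, and condition on the remaining entries $\xi'$ of $\xi$. Let $t$ be the earliest time that occurs in $D$. Along the trajectory of $\mathbf u^{S_N\setminus D}(x,\xi)$, put $p=p_{t+1}$. We show that $p$ determines the whole trajectory.

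The inputs after time $t$ solve a problem of the same form, started at $x_{t+1}$. By the envelope identity, $p$ is half the gradient of its optimal value at $x_{t+1}$. That value is $x_{t+1}^\top Qx_{t+1}$ plus a convex function. The map $x_{t+1}\mapsto p$ is therefore a strongly monotone bijection, with modulus at least $\lambda_{\min}(Q)$. It is also Lipschitz in $\xi'$. Hence $x_{t+1}$, and with it the whole later trajectory, is a $C$-Lipschitz, positively homogeneous function of $(p,\xi')$.

By (3.1) and (3.2), the input $u_t$ minimizes
$$u^\top Ru+2u^\top(B^\top p+\xi_t)\tag{B.5}$$
over nonnegative $u$ whose coordinates in $D$ vanish. It is also Lipschitz and homogeneous in $(p,\xi')$. Since no index of $D$ precedes time $t$, we obtain
$$\psi_D(x)=\Psi(p,\xi'),$$
where $\Psi$ is positively homogeneous and $C$-Lipschitz, uniformly in $N$ and $D$.

Going backward, $x_t=A^{-1}(x_{t+1}-Bu_t)$ and $p_t=Qx_t+A^\top p_{t+1}$. The costate $p_t$ determines $u_{t-1}$ as in (B.5), and so on down to $x_0$. Thus $x\mapsto p$ is injective. Moreover $\|p\|\le C(\|x\|+\eta)$. It follows that $Z_D$ is at most the number of solutions of $\Psi(p,\xi')=-\xi_D$ with $\|p\|\le C\sqrt N$.

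*Step 4: Count the solutions.* The area formula [7] states that, for a Lipschitz map of $\mathbb R^d$ to itself, the integral of the absolute Jacobian determinant over a measurable set equals the integral of the number of preimages in that set. Writing $\Psi'$ for the Jacobian in $p$, we get
$$\mathbb E[Z_D\mid\xi']\le(2h)^{-d}\int_{\mathcal Z}|\det\Psi'|\,dp,\qquad\mathcal Z=\left\{p:\|p\|\le C\sqrt N,\ \|\Psi(p,\xi')\|_\infty\le h\right\}.$$
We bound the integrand and the domain separately.

For $\tau>0$, homogeneity and Lipschitz continuity give
$$\|\Psi((1+\tau)p,\xi')-(1+\tau)\Psi(p,\xi')\|\le C\tau\eta.$$
Hence $\|\Psi'p\|\le C\eta$ almost everywhere on $\mathcal Z$. All singular values of $\Psi'$ are at most $C$, and the smallest is at most $C\eta/\|p\|$. Therefore
$$|\det\Psi'|\le C\min(1,\eta/\|p\|).$$

Next, take an index $(t,i)\in D$. The corresponding component of $\Psi$ is $(Ru_t+B^\top p)_i$. By (B.5), it is assembled from at most $2^m$ affine functions of $p$, whose gradients belong to a finite set determ only by $B$ and $R$. Where the gradient is zero, the determinant vanishes. The rest of $\mathcal Z$ lies, up to a null set, in at most $2^m$ slabs of width $Ch$.

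Projecting each slab along its normal onto a linear hyperplane does not increase norms, so
$$\int_{\mathcal Z}|\det\Psi'|\le Ch\int_{q\in\mathbb R^{d-1},\ \|q\|\le C\sqrt N}\min(1,\eta/\|q\|)\,dq\le Ch\eta\,N^{d/2}.$$
For $d\ge3$ the last integral is $O(\eta N^{(d-2)/2})$, and for $d=2$ it is $O(\eta N)$.

There are at most $(mN)^d$ sets $D$. The expected number of regions that meet the ball is thus at most
$$CN^d\,h^{1-d}\,\eta\,N^{d/2}\le CN^{2d}\eta^{-(d-2)}.$$
Some draw of $\xi$ attains this bound, which proves (a).

**The Closed-Loop Cost.** Choose $r$ so that the ball of radius $r$ contains the set $\{V\le\lambda_{\max}(P_0)+1\}$. For $x$ in this set, let $e=\hat\pi(x)-\pi^\star(x)$.

If $w_i^\star(x)>0$, then $\pi_i^\star(x)=0$. Both parts of (B.4) then show that $w_i^\star(x)e_i\le C\eta^2$. Changing only the first input of $\mathbf u^\star(x)$ therefore gives
$$\ell(x,\hat\pi(x))+V(Ax+B\hat\pi(x))\le V(x)+2w^\star(x)^\top e+C\|e\|^2\le V(x)+C\eta^2.\tag{B.6}$$
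By (3.4), the next state satisfies $V(x^+)\le\rho V(x)+C\eta^2$. For small $\eta$, trajectories from the unit ball remain in the chosen set. After $\tau=O(\log(1/\eta))$ steps they satisfy $V(x_\tau)\le C\eta^2$.

From then on, the zero input drives the state to the origin at cost $x_\tau^\top P_0x_\tau\le C\eta^2$. Summing (B.6) bounds the total excess cost by $C\eta^2\log(1/\eta)$. Taking $\eta=c\sqrt{\varepsilon/\log(1/\varepsilon)}$ proves (b). ∎
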